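\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Worst-Case Capacity of Energy Harvesting\\ Gaussian Networks with Finite Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a single Gaussian link, an energy harvesting transmitter with an unlimited battery is as good as a transmitter with an average power constraint. We determine how much of this equivalence remains in networks whose nodes have batteries of finite size $B$. The networks have fixed real gains and arbitrary topology and demands, with relaying, interference and shared messages allowed. The energy arrivals are bounded and i.i.d.\ over time and nodes. We study the fraction of the average-power capacity region that is guaranteed in every network, and prove three laws for nonconstant arrivals, each with a matching converse. If the total network gain $g$ is bounded, the worst-case fraction lost is $\Theta(1/B^2)$. If the gain is unrestricted and each node knows its own arrivals in advance, it is $\Theta(1/B)$. If the arrivals are known only causally and are zero with positive probability, then for every $0<B<\infty$ the guaranteed fraction tends to zero, as $(1+o(1))/\log^* g$. Thus foresight, which has no value with unlimited batteries, is worth an unbounded factor with finite ones. The schemes convert arbitrary network codes, so the capacity regions need not be known. They also show that amplitude constraints preserve at least $0.39$ of the capacity region of every such network.
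\end{abstract}

\section{Introduction}

In this paper, we ask whether a wireless network of energy harvesting nodes can be designed as though the nodes had average power constraints. For one additive white Gaussian noise (AWGN) link and an unlimited battery, Ozel and Ulukus \cite{OU10,OU12} showed that it can. The capacity depends on the arrivals only through their mean, and knowing the arrivals in advance does not help. Their save-and-transmit and best-effort-transmit schemes also leave the ordinary AWGN code and its decoder essentially intact. We take this last property as our starting point. Capacity regions of general networks are unknown, so a general answer has to come from converting codes that we cannot describe.

With a finite battery, a node sometimes fails to send what the code prescribes. On one link, this costs a bounded number of bits. In a network, a code may rely on the signals of different nodes cancelling at a receiver, and independent energy shortages spoil the cancellation. We measure the damage by the largest fraction of the average-power capacity region that harvesting nodes retain in every Gaussian network with fixed gains. The arrivals are bounded and i.i.d.\ over time and nodes throughout.

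First, we develop the \emph{rotate-and-transmit} scheme. It runs many copies of a given network code and turns all effects of the battery into additional Gaussian noise. For networks of bounded gain, a battery of size $B$ then loses a fraction $O(1/B^2)$ of the region.

Next, we let the gains be arbitrarily large. Nodes that know their own future arrivals can use the \emph{plan-and-transmit} scheme, which confines their errors to a subspace that all receivers discard. The loss is then $O(1/B)$, whatever the size and the gains of the network. Nodes with causal knowledge can use the \emph{transmit-and-repair} scheme. With any $B>0$, it retains a fraction $1/(\log^* g+O(1))$, where $g$ is the total gain and $\log^*$ is the iterated logarithm.

Finally, we prove converses that hold for all codes. For nonconstant arrivals, the orders $1/B^2$ and $1/B$ are optimal. If the arrivals are zero with positive probability, then $1/\log^* g$ is optimal, including the leading constant. In that case no finite battery gives causal nodes a positive fraction of capacity in all networks. The converses use pairs of transmitters that share a message but cannot hear each other. The last two use a growing number of such pairs.

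\subsection{Relevant Literature}

Dong, Farnia and \"Ozg\"ur \cite{DFO} and Shaviv, Nguyen and \"Ozg\"ur \cite{SNO} approximate the capacity of one link with a finite battery within a constant number of bits. The approximation in \cite{SNO} is the same for causal and noncausal knowledge of the arrivals. Inan, Shaviv and \"Ozg\"ur \cite{ISO} treat the multiple access channel, and Jog and Anantharam \cite{JA} treat constant arrivals. In all of these settings the average-power capacity is known. For general networks it is not, and its computability is the subject of \cite{Unc}. In power control formulations, nearly inverse-square losses in the battery size appear in Srivastava and Koksal \cite{SK}, and an inverse-square power-delay bound appears in Berry and Gallager \cite{BG}. We know of no earlier comparison of finite-battery and average-power capacity regions that covers arbitrary Gaussian networks.

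The closest work in method is that of Shomorony and Avestimehr \cite{SA}. They use a common unitary transform, interleaving and an outer code to show that Gaussian noise is the worst additive noise in any network. Their noise is independent of the signals. Ours depends on the signals, has memory, and is correlated across nodes. Parallel copies with an outer code also underlie the network equivalence theory of \cite{KEM}. The splitting of a distorted Gaussian signal into a linear part and an uncorrelated part is due to Bussgang \cite{Bus}.

The plan-and-transmit scheme is a form of Kashin representation \cite{LV}, an idea applied to one amplitude constrained link in \cite{FJ}. The transmit-and-repair scheme resembles the feedback scheme of Gallager and Nakibo\u{g}lu \cite{GN}, in which repeated correction of rare errors also produces a tower of exponentials. A different failure of interference cancellation, caused by imprecise channel knowledge, is proved by Davoodi and Jafar \cite{DJ}.

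\section{Gaussian Networks with Random Energy Arrivals}

A network has $K$ nodes, each with one real input. In channel use $t$,
\begin{equation}
Y_t=HX_t+Z_t ,
\end{equation}
where $X_t\in\R^K$, $H$ is a fixed known real matrix, and the $Z_t$ are i.i.d.\ standard Gaussian vectors. Each coordinate of $Y_t$ is observed by one node. A node may observe several coordinates or none. There are finitely many independent uniform messages. Each is given to one set of nodes and requested by another. The input of a node is a function of its messages and its past outputs. The \emph{gain} of the network is
\begin{equation}
g(H)=\max_{x\in[-1,1]^K}\|Hx\|^2 .
\end{equation}

Let $\cC(p)$ be the closure of the set of rate vectors achieved, with vanishing error probability, by codes of lengths $n\to\infty$ in which no node ever spends more than $np$ units of energy. We write $\cC=\cC(1)$. Appending silent channel uses to a code gives
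\begin{equation}\label{idle}
\cC(\theta p)\supseteq\theta\,\cC(p),\qquad 0<\theta\le1 .
\end{equation}

In the harvesting network, each node receives $E_t$ units of energy in channel use $t$. The arrivals are i.i.d.\ over time and nodes, and independent of messages and noise. They are distributed as a random variable $E$ with $0\le E\le\bar E<\infty$ and $\Ex E=1$. Any other mean can be absorbed in $H$. The battery level $S_t$ and the input $X_t$ of each node obey
\begin{equation}\label{battery}
S_1=0,\qquad X_t^2\le S_t+E_t,\qquad S_{t+1}=\min\{B,\;S_t+E_t-X_t^2\}.
\end{equation}
The model of \cite{OU10} is $B=\infty$. The input $X_t$ of an \emph{online} node may also depend on its own arrivals up to time $t$. The inputs of an \emph{offline} node may depend on all of its own arrivals. No node observes the arrivals of another. The corresponding capacity regions are $\cC_\on$ and $\cC_\off$.

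For an arrival sequence $e\in\R_+^\ell$, let $\cK(e)$ be the set of input sequences allowed by (\ref{battery}). It is described by
\[
\sum_{t=1}^j x_t^2\le\sum_{t=1}^j e_t\quad(j\le\ell),\qquad
\sum_{t=i}^j x_t^2\le B+\sum_{t=i}^j e_t\quad(1<i\le j\le\ell).
\]
Hence $\cK(e)$ is compact and convex and contains $0$. A sequence that is feasible from an empty battery is feasible from any level, so feasible sequences can be concatenated.

Logarithms are natural, $\Id$ is an identity matrix, and $h$ is differential entropy. We write $\log^* g$ for the number of times the logarithm must be applied to $g$ to reach a value at most $1$.

\section{The Capacity Ratio}

Given a good offline code, we can fix a realization of the arrivals for which the error probability is small and every node harvests at most $n(1+\delta)$. Together with (\ref{idle}), this gives
\[
\cC_\on\subseteq\cC_\off\subseteq\cC .
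\]
Define $\rho_\on(g)$ as the largest $\rho\le1$ such that $\cC_\on\supseteq\rho\,\cC$ for every network with $g(H)\le g$. The number of nodes and the demands are unrestricted. Define $\rho_\off(g)$ in the same way. We allow $g=\infty$.

\begin{theorem}\label{main}
Fix a bounded, nonconstant arrival distribution with mean $1$.
\begin{enumerate}
\item[(a)] For each $0<g<\infty$, both $1-\rho_\on(g)$ and $1-\rho_\off(g)$ are $\Theta(B^{-2})$ as $B\to\infty$.
\item[(b)] $1-\rho_\off(\infty)=\Theta(B^{-1})$ as $B\to\infty$.
\item[(c)] If $\Pr(E=0)>0$, then for each $0<B<\infty$,
\[
\lim_{g\to\infty}\rho_\on(g)\,\log^* g=1 .
\]
In particular, $\rho_\on(\infty)=0$.
\end{enumerate}
\end{theorem}

There are also explicit bounds for every battery size. They depend on how well one node can follow a white Gaussian sequence.

A \emph{tracker} consists of an $m\times\ell$ matrix $A$ with $AA^T\preceq\Id$ and a measurable map $f(q,e)\in\cK(e)$, defined for $q\in\R^m$ and $e\in\R_+^\ell$. The node sends $f(q,e)$ when it would like to send $q$, and the receivers apply $A$. The tracker is online if the $t$th coordinate of $f$ depends on $e$ only through $e_1,\dots,e_t$. For $G\sim\cN(0,\Id)$ independent of the arrivals, its \emph{amplitude} and \emph{distortion} are
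\[
a=\frac1m\Ex\langle G,Af(G,E^\ell)\rangle,\qquad
d=\frac1m\Ex\|Af(G,E^\ell)-aG\|^2 .
\]
For every real $a_0$,
\begin{equation}\label{pyth}
\frac1m\Ex\|Af-a_0G\|^2=d+(a-a_0)^2 .
\end{equation}
We call a tracker \emph{plain} if it is online, $m=\ell$ and $A=\Id$. A plain tracker has $a^2+d\le1$. The \emph{width} $w\le1$ is the supremum of $a$ over plain trackers of all lengths. Sending $\sgn(G_t)\sqrt{E_t}$ shows that $w\ge\sqrt{2/\pi}\,\Ex\sqrt E>0$.

\begin{theorem}\label{explicit}
For every bounded arrival distribution with mean $1$, every $0\le B\le\infty$ and every $g<\infty$,
\begin{equation}\label{bounds}
\rho_\on(g)\ge\frac{w^2}{1+g(1-w^2)},\qquad
\rho_\off(\infty)\ge1-\sqrt{1-w^2}.
\end{equation}
Moreover, $1-w^2=O(B^{-2})$ as $B\to\infty$.
\end{theorem}

For $B=\infty$ we get $w=1$, so $\cC_\on=\cC$ in every network. For $B=0$ and $E\equiv1$, the constraint (\ref{battery}) is the amplitude constraint $|X_t|\le1$, and there is nothing to foresee. Every network then retains the fraction $1-\sqrt{1-2/\pi}>0.39$ of $\cC$.

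Sections~\ref{rotate} and \ref{plan} prove Theorem~\ref{explicit}, which gives the achievability parts of Theorem~\ref{main}(a) and (b). Section~\ref{repair} proves the achievability part of (c). Section~\ref{converse} proves the three converses.

\section{The Rotate-and-Transmit Scheme}\label{rotate}

All of our schemes use the following conversion.

\begin{theorem}\label{convert}
Suppose there is an online $m\times\ell$ tracker with amplitude $a>0$ and distortion $d$. Then every network with $g(H)\le g$ satisfies
\[
\cC_\on\supseteq\frac m\ell\;\cC\!\left(\frac{a^2}{1+gd}\right).
\]
For a tracker that is not online, the same holds with $\cC_\off$ in place of $\cC_\on$.
\end{theorem}

Applying this to plain trackers, with $d\le1-a^2$ and (\ref{idle}), gives the first bound in (\ref{bounds}).

\subsection{Distortion after a Random Rotation}

We use the following fact \cite{DEL}. If $O$ is a uniformly distributed $N\times N$ orthogonal matrix, then any submatrix of $\sqrt N\,O$ of fixed size converges in total variation to a matrix of independent standard Gaussians.

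Let $x=x^{(N)}$ be deterministic $N\times K$ matrices, with $N\to\infty$ through multiples of $m$. Suppose that $\Sigma_N=x^Tx/N$ converges to a positive definite matrix $\Sigma$ with unit diagonal. Put $Q=Ox$. Then $Q$ has the law of the first $K$ columns of $\sqrt N\,O$ multiplied by $\Sigma_N^{1/2}$. Its rows are exchangeable, and its entries have bounded fourth moments. Any fixed number of its rows converge in total variation to independent $\cN(0,\Sigma)$ vectors.

Cut $Q$ into groups $Q_{[i]}$ of $m$ rows, and attach fresh arrivals $E_{[i]}$ to each group. For any measurable $\chi$ with $|\chi(q,e)|\le \mathrm{const}\cdot(1+\|q\|^2)$,
\begin{equation}\label{lln}
\frac mN\sum_i\chi(Q_{[i]},E_{[i]})\to\Ex\chi(G,E_{[1]})\quad\text{in probability},
\end{equation}
where $G$ has $m$ independent $\cN(0,\Sigma)$ rows. For bounded $\chi$, this follows by computing the first two moments of the average. The general case follows by truncation.

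Let $F$ be the $N\times K$ matrix obtained by applying $q\mapsto Af(q,\cdot)$ to every column of every group, with the arrivals of node $k$ used in column $k$. Put $D=F-aQ$.

\begin{lemma}\label{rotlemma}
There is a matrix $\Delta\succeq0$ with all diagonal entries $d$, determined by $\Sigma$ and the tracker, with the following property. If a fixed finite set of rows of $x$ stays bounded, then the corresponding rows of $O^TD$ converge in law to independent $\cN(0,\Delta)$ vectors.
\end{lemma}

\begin{IEEEproof}
By (\ref{lln}), $D^TD/N$ converges in probability to a matrix $\Delta\succeq0$ with diagonal $d$. The $(j,k)$ entry of $Q^TD/N$ converges to $m^{-1}\Ex\langle G_j,Af(G_k,E^\ell)-aG_k\rangle$, where $G_j$ is column $j$ of $G$. The vector $G_j-\Sigma_{jk}G_k$ has mean zero and is independent of $G_k$ and the arrivals. So this limit is zero by the definition of $a$.

Let $\Pi$ be the projection onto the column space of $x$. Then
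\[
\Pi O^TD=x\,\Sigma_N^{-1}(Q^TD/N).
\]
In probability, the selected rows of this matrix tend to zero and its squared Frobenius norm is $o(N)$. Hence $R=(\Id-\Pi)O^TD$ satisfies $R^TR/N\to\Delta$.

Let $\tilde O$ be independent of everything else and uniform on the orthogonal matrices that fix the columns of $x$. Replacing $O$ by $O\tilde O$ changes neither its law nor $Q$ and $D$. It replaces $R$ by $\tilde O^TR$. The selected rows of $\tilde O^TR$ form the matrix $J^T\tilde O^TR$, where the columns of $J$ are the selected coordinate vectors multiplied by $\Id-\Pi$. The selected rows of $x$ are bounded, so $J^TJ\to\Id$.

Write $J=J_0(J^TJ)^{1/2}$ and $R=R_0(R^TR)^{1/2}$, where $J_0$ and $R_0$ have orthonormal columns in the kernel of $\Pi$. Given $R$, the matrix $J_0^T\tilde O^TR_0$ is distributed as a submatrix of a uniform orthogonal matrix of size $N-K$. The quoted fact completes the proof.
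\end{IEEEproof}

\subsection{Proof of Theorem~\ref{convert}}

Put $c=\sqrt{1+gd}/a$. Take $p<1/c^2$ and a code of length $n$, power $p$ and error probability at most $\epsilon<1/4$. We give the nodes common randomness. The energy constraints will hold for each of its values, so a good value can be fixed at the end.

\emph{Staggering.} The code may use its energy unevenly in time. To even it out, define a \emph{stream} as $T$ runs of the code with independent uniform messages, where run $i$ makes its $t$th channel use in round $i+t-1$. In each of the $T+n-1$ rounds, a stream supplies $n$ input vectors in $\R^K$, one for each $t$. The vector is zero if no run is at step $t$. Call the stream \emph{ideal} if its runs use independent copies of the original network.

For a given round, let $\Sigma^0$ be $c^2/n$ times the sum of the second moment matrices of the $n$ vectors of an ideal stream. Its diagonal entries are at most $c^2p<1$. Let $\Sigma$ be $\Sigma^0$ with its diagonal entries raised to $1$. Then $\Sigma$ is positive definite. Let $\Delta$ be the corresponding matrix of Lemma~\ref{rotlemma}.

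\emph{One round.} We run $\nu$ streams in parallel. Form a matrix $x$ whose first $n\nu$ rows are the current input vectors multiplied by $c$. Append $K$ rows, the $k$th being $\sqrt{N(1-\Sigma^0_{kk})}$ times the $k$th coordinate vector. Append fewer than $m$ zero rows so that the number of rows $N$ is a multiple of $m$. Node $k$ knows column $k$ of $x$. It multiplies this column by a fresh common uniform orthogonal matrix $O$ and sends the result through the tracker, $m$ entries at a time. This takes $N\ell/m$ channel uses and satisfies (\ref{battery}).

At each output, the receiving node applies $A$ to each group of $\ell$ samples, adds independent $\cN(0,\Id-AA^T)$ noise, and multiplies the whole vector by $O^T$. Taken over all outputs, the result for row $i$ is
\[
H\big(a x_i+(O^TD)_i\big)+Z_i .
\]
Here rows are written as column vectors, and the $Z_i$ are standard Gaussian and independent of everything else. Since $|\Delta_{jk}|\le d$,
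\[
u^TH\Delta H^Tu\le d\,\|H^Tu\|_1^2\le gd\,\|u\|^2\quad\text{for all }u .
\]
The nodes can therefore use common randomness to add independent $\cN(0,gd\,\Id-H\Delta H^T)$ noise to each row. They then divide by $\sqrt{1+gd}=ac$ and give the result to the corresponding run as its channel output.

\emph{Convergence.} We claim that, as $\nu\to\infty$, the messages and outputs of any two streams converge in total variation to those of two independent ideal streams. We use induction on the round. The claim is exact before the first round.

Suppose it holds up to some round. The next inputs of a stream are functions of its history, with entries bounded by $\sqrt{np}$. The streams are exchangeable, because the law of $O$ is invariant under permutations of its columns. A second moment calculation therefore gives $x^Tx/N\to\Sigma$ in probability.

Now condition on the past. Along any sequence of matrices with $x^Tx/N\to\Sigma$, Lemma~\ref{rotlemma} applies to the $2n$ rows of the two streams. Adding the independent Gaussian vectors $Z_i$ turns convergence in law into convergence in total variation. So the normalized noise in these rows converges in total variation to independent standard Gaussian noise. The conditional distance from the ideal channel thus tends to zero in probability, which proves the claim for the next round.

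In particular, for large $\nu$, each run fails with probability at most $2\epsilon$. By Markov's inequality, the fraction of failed runs is below $\sqrt\epsilon$ with probability at least $1-2\sqrt\epsilon$.

\emph{Outer code.} Consider a message that takes $M$ values in the original code. By the Gilbert--Varshamov argument, there is an $M$-ary code of length $\nu T$ with relative distance at least $2\sqrt\epsilon$ and at least $(M^{1-2\sqrt\epsilon}/2)^{\nu T}$ codewords. Use it across the runs. Add a common uniform shift modulo $M$ to each symbol, so that the runs have independent uniform messages. All outer codes are decoded correctly when the fraction of failed runs is below $\sqrt\epsilon$. As $\nu\to\infty$, the rate is at least
\[
\frac m\ell\cdot\frac{T}{T+n-1}\cdot\frac{(1-2\sqrt\epsilon)\log M-\log2}{n}-o(1).
\]
Let $T\to\infty$, then $n\to\infty$ and $\epsilon\to0$. Finally let $p\uparrow1/c^2$ and use (\ref{idle}). This proves Theorem~\ref{convert}.

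\subsection{The Width of a Large Battery}

We next prove that $1-w^2=O(B^{-2})$. The tracker raises its power when the battery is more than half full and lowers it otherwise. Put
\[
\mu=\max_{0\le p\le2}\Ex\big[\,2(E-pG_1^2)^2+8|E-pG_1^2|^3\big],\qquad\lambda=\max\{1,4\mu\},
\]
where $G_1\sim\cN(0,1)$. Let $B\ge2\lambda$. For $|z|\le B/2$, define $r(z)=B/2+\lambda-|z|$ and
\[
\Psi'(z)=\sgn(z)\left(\frac1{r(z)}-\frac1{r(0)}\right),\qquad\Psi(0)=0 .
\]
Extend $\Psi$ linearly outside this interval, keeping $\Psi'$ continuous. Then $|\Psi'|\le1/\lambda$ everywhere, and $|\Psi'|\ge1/(2\lambda)$ outside the interval.

With $z_t=S_t-B/2$ and $p_t=1+\lambda\Psi'(z_t)\in[0,2]$, send
\[
X_t=\sgn(G_t)\sqrt{\min\{p_tG_t^2,\;S_t+E_t\}} .
\]
Let $\zeta_t=E_t-p_tG_t^2$. Then $z_{t+1}$ is the point of $[-B/2,B/2]$ nearest to $z_t+\zeta_t$. The distance $\Omega_t$ between these two points is the overflow or the shortage of energy at time $t$.

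For $|z|\le B/2$ and every $\zeta$,
\[
\Psi(z+\zeta)\le\Psi(z)+\Psi'(z)\zeta+\frac{2\zeta^2+8|\zeta|^3}{r(z)^2}.
\]
Indeed, if $|\zeta|\le r(z)/2$, then $\Psi''\le4/r(z)^2$ along the segment. Otherwise the remainder is at most $2|\zeta|\le8|\zeta|^3/r(z)^2$. We also have $r(z)^{-2}\le2\Psi'(z)^2+8/B^2$ and $\Ex[\zeta_t\mid z_t]=-\lambda\Psi'(z_t)$. Therefore
\[
\Ex\Psi(z_{t+1})-\Ex\Psi(z_t)\le-\frac\lambda2\,\Ex\Psi'(z_t)^2-\frac{\Ex\Omega_t}{2\lambda}+\frac{8\mu}{B^2}.
\]
Since $\Psi$ is bounded on the interval, the long-run averages of $\Ex(p_t-1)^2$ and $\Ex\Omega_t$ are $O(B^{-2})$. By conservation of energy, the average of $\Ex X_t^2$ is $1-O(B^{-2})$. Also,
\[
\Ex(G_t-X_t)^2\le2\,\Ex(p_t-1)^2+2\,\Ex\Omega_t .
\]
The identity $2G_tX_t=G_t^2+X_t^2-(G_t-X_t)^2$ now gives $w\ge1-O(B^{-2})$.

\section{The Plan-and-Transmit Scheme}\label{plan}

We prove the second bound in (\ref{bounds}). Fix $0<\alpha<1-\sqrt{1-w^2}$. We construct offline trackers with $m=\lfloor\alpha\ell\rfloor$ for which $a\to1$ and $d\to0$ as $\ell\to\infty$. Every network has finite gain, so Theorem~\ref{convert} and (\ref{idle}) then give $\cC_\off\supseteq\alpha\,\cC$.

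The condition on $\alpha$ implies $\alpha(1-\alpha)<w^2-\alpha$. Choose a plain tracker with amplitude $a_1>0$ and a number $\beta$ such that
\begin{equation}\label{beta}
\alpha(1-\alpha)<\beta<a_1^2-\alpha .
\end{equation}
Let $\cK=\cK(E^\ell)$, and fix $z\in\R^m$ with $\|z\|^2=\beta\ell^2$. Let $\Phi\in\R^{m\times\ell}$, $\gamma\in\R^\ell$ and $\gamma'\in\R^m$ have independent standard Gaussian entries.

We use Gordon's inequality \cite{Gor} in the form of \cite[Theorem II.1(i)]{TOH}. If $u$ and $x$ range over compact sets and $\psi$ is continuous, then
\[
\Pr\Big(\min_u\max_x\,\big[u^T\Phi x+\psi(u,x)\big]<0\Big)
\le2\Pr\Big(\min_u\max_x\,\big[\|u\|\gamma^Tx+\|x\|\gamma'^Tu+\psi(u,x)\big]\le0\Big).
\]
Apply it conditionally on the arrivals, with $\|u\|=1$, $x\in\cK$ and $\psi=-u^Tz$. Since $\cK$ is compact and convex, the event on the left is $z\notin\Phi\cK$.

On the right, choose the point $x^*\in\cK$ obtained by applying the plain tracker to successive blocks of $\gamma$, with zeros in any incomplete last block. By the law of large numbers, $\gamma^Tx^*=(a_1+o(1))\ell$ and $\|x^*\|^2\le\sum_tE_t=(1+o(1))\ell$ in probability. The min-max on the right is thus at least
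\[
\gamma^Tx^*-\big\|\,\|x^*\|\gamma'-z\,\big\|\ge\big(a_1-\sqrt{\alpha+\beta}-o(1)\big)\ell .
\]
This is positive by (\ref{beta}). Hence $\Pr(z\in\Phi\cK)\to1$.

Write $\Phi=(\Phi\Phi^T)^{1/2}A$. The matrix $A$ is uniform among matrices with orthonormal rows and is independent of $\Phi\Phi^T$. The vector $y=(\Phi\Phi^T)^{-1/2}z$ is therefore independent of $A\cK$, and $\Pr(y\in A\cK)\to1$. The ratio $\|z\|^2/\|y\|^2$ is chi-squared with $\ell-m+1$ degrees of freedom, so in probability
\[
\frac{\|y\|^2}{m}\to\frac{\beta}{\alpha(1-\alpha)}>1 .
\]
The probability that a fixed vector lies in $A\cK$ depends only on its norm. It is nonincreasing in the norm, since $\cK$ is convex and contains $0$. It follows that $\Pr(G\in A\cK)\to1$ for an independent standard Gaussian $G\in\R^m$.

Fix matrices $A$ for which this convergence holds. Let $f(q,e)$ be the point of least norm in $\cK(e)$ with $Af=q$, and let $f=0$ if there is no such point. Then $m^{-1}\Ex\|Af-G\|^2\to0$. By (\ref{pyth}), $a\to1$ and $d\to0$. This completes the proof of Theorem~\ref{explicit}.

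\section{The Transmit-and-Repair Scheme}\label{repair}

An online node cannot plan around a shortage, but it can later send the error that the shortage caused. The error has low power, and a signal of low power is exponentially unlikely to meet a shortage. Let $B>0$.

\begin{lemma}\label{low}
There is $c>0$ such that, for all small $s>0$, some plain tracker $f_s$ of some length $\ell_s$ satisfies $\Ex\|f_s(G,E^{\ell_s})-\sqrt s\,G\|^2<\ell_s e^{-c/s}$.
\end{lemma}

\begin{IEEEproof}
We use the best-effort rule of \cite{OU10}: send $\sqrt s\,G_t$ if it is affordable, and $0$ otherwise. Choose $0<e_0\le B$ with $\Pr(E\ge e_0)>0$, and put $u=\lfloor e_0/(2s)\rfloor$. For $t\ge u$, consider the $u$ channel uses ending at $t$. Symbol $t$ is sent if these uses include an arrival of at least $e_0$ and satisfy $\sum G_i^2\le2u$. Both conditions fail with probability exponentially small in $u$. The Cauchy--Schwarz inequality then bounds the mean square error at time $t$. The first $u$ symbols are negligible when $\ell_s$ is large.
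\end{IEEEproof}

Put $s_{i+1}=e^{-c/(2s_i)}$ and $r=\lceil18/s_1\rceil$. Fix $s_1$ so small that the $s_i$ decrease, Lemma~\ref{low} applies, $rs_2\le1/2$, and the numbers $y_i=c/(4s_i)$ satisfy $y_{i+1}\ge e^{y_i}$. Given $g\ge1$, let $k\ge1$ be the first index with $s_{k+1}\le1/g$. Then $k\le\log^* g+O(1)$.

Let $m$ be a large common multiple of $\ell_{s_1},\dots,\ell_{s_k}$, and apply each $f_{s_i}$ blockwise to vectors in $\R^m$. The new tracker has $r+k-1$ segments of $m$ channel uses. Its matrix is
\[
A=\big[\,\underbrace{(2r)^{-1/2}\Id,\dots,(2r)^{-1/2}\Id}_{r},\;2^{-1}O_2,\;2^{-3/2}O_3,\;\dots,\;2^{-k/2}O_k\,\big],
\]
where the $O_i$ are independent uniform orthogonal matrices. Note that $AA^T\preceq\Id$. The target is $a_0G$, with $a_0=\sqrt{rs_1/2}\ge3$.

In each of the first $r$ segments, the node sends $f_{s_1}(G,\cdot)$. Let $R_1$ be $a_0G$ minus the contribution of these segments to $Af$. By the triangle inequality and the law of large numbers, with probability tending to one as $m\to\infty$,
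\[
\|R_1\|^2\le\tfrac r2s_2^2\,m\le2^{-2}s_2\,m .
\]

For $i=2,\dots,k$, the node computes $R_{i-1}$ from $G$ and its past arrivals, and sets
\[
\theta=\frac{\|R_{i-1}\|}{\sqrt{2^{-i}s_im}},\qquad Q=\sqrt m\,O_i^T\frac{R_{i-1}}{\|R_{i-1}\|}.
\]
It sends $\theta f_{s_i}(Q,\cdot)$ in the next segment if $0<\theta\le1$, and zeros otherwise. This is feasible and online. Let $R_i$ be $R_{i-1}$ minus the contribution of this segment to $Af$. When $0<\theta\le1$,
\[
R_i=2^{-i/2}\theta\,O_i\big(\sqrt{s_i}\,Q-f_{s_i}(Q,\cdot)\big).
\]
Given $R_{i-1}\neq0$, the vector $Q$ is uniform on the sphere of radius $\sqrt m$. By induction, Lemma~\ref{low} and (\ref{lln}) with $K=1$, with probability tending to one,
\[
\|R_i\|^2\le2^{-i}s_{i+1}^2\,m\le2^{-(i+1)}s_{i+1}\,m .
\]

Finally, $R_k=a_0G-Af$, and $\|R_k\|^2/m$ is uniformly integrable because the arrivals are bounded. For large $m$, we can therefore fix the $O_i$ so that $\Ex\|R_k\|^2/m\le s_{k+1}\le1/g$. By (\ref{pyth}), $a\ge2$ and $d\le1/g$, so $a^2/(1+gd)\ge1$. Theorem~\ref{convert} gives
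\begin{equation}\label{logstarlow}
\rho_\on(g)\ge\frac1{r+k-1}\ge\frac1{\log^* g+O(1)} .
\end{equation}

\section{Networks of Cooperating Pairs}\label{converse}

The converses use \emph{pairs} of transmitters. The two nodes of a pair have the same message and observe no outputs. Different pairs have independent messages, so their inputs are independent. For the input sequences $X,X'\in\R^n$ of a pair, put
\[
U=\frac{X+X'}2,\qquad V=\frac{X-X'}2 .
\]
With average power constraints, the pair can keep $V=0$. With independent arrivals it cannot do so at full power.

We cut time into windows of length $\ell$, indexed by $b$. Padding with zeros lets us assume that $\ell$ divides $n$. The letter $Z$ denotes independent standard Gaussian noise of the appropriate dimension.

\subsection{Bounded Gain}

Let $E$ be nonconstant, and let $T_b$ be the energy harvested in window $b$ by the node that sends $X$. By the central limit theorem, there is a constant $c_1$ such that $\ell=\lceil c_1B^2\rceil$ gives $\Ex(T_b-\ell)^+\ge2B$ for all large $B$. Put
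\[
u_b=\mathbf 1(T_b>\ell)-\Pr(T_b>\ell),\qquad\eta=\frac B{8\ell}=\Theta(B^{-1}).
\]

\begin{lemma}\label{pair}
If an offline pair has $\Ex\|U\|^2\ge(1-\xi)n$, then $\Ex\|V\|^2\le\xi n$ and
\[
\sum_b\Ex\big[u_b\langle X'_b,V_b\rangle\big]\ge\big(2\eta-\tfrac32\xi\big)n .
\]
\end{lemma}

\begin{IEEEproof}
We have
\[
n-\Ex\|U\|^2=\Ex\|V\|^2+\tfrac12\big(n-\Ex\|X\|^2\big)+\tfrac12\big(n-\Ex\|X'\|^2\big),
\]
and the three terms are nonnegative. So $\Ex\|V\|^2\le\xi n$, and the overflows $\Omega_b$ of the first node satisfy $\sum_b\Ex\Omega_b\le2\xi n$.

The energy $\|X_b\|^2$ differs from $T_b-\Omega_b$ by at most $B$. Since $|u_b|\le1$ and $\Ex[u_bT_b]\ge2B$, we get $\Ex[u_b\|X_b\|^2]\ge B-\Ex\Omega_b$. On the other hand, $u_b$ has mean zero and is independent of $X'$, so $\Ex[u_b\|X_b'\|^2]=0$. Substitute
\[
\|X_b\|^2=\|X'_b\|^2+4\langle X'_b,V_b\rangle+4\|V_b\|^2
\]
and sum over $b$.
\end{IEEEproof}

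By the Cauchy--Schwarz inequality, the sum in Lemma~\ref{pair} is at most $\sqrt\xi\,n$. Taking $\xi=1-\Ex\|U\|^2/n\le1$, we get $\sqrt\xi\ge4\eta/5$ for every code. Now use one pair and one receiver with output $\sqrt\gamma\,U+Z$, where $\gamma\le g$. This network has gain $\gamma$. The ratio of its offline and average-power capacities is at most
\[
\frac{\log\big(1+\gamma(1-16\eta^2/25)\big)}{\log(1+\gamma)} .
\]
Letting $\gamma\to0$ gives $\rho_\on(g)\le\rho_\off(g)\le1-16\eta^2/25$. This completes the proof of Theorem~\ref{main}(a).

\subsection{Unrestricted Gain with Offline Nodes}

We keep $\ell$, $u_b$ and $\eta$ as above. The idea is that $V$ cannot be both weak and confined to few dimensions.

Take $L=2^J$ pairs. The message of pair $k$ is requested by two receivers, with outputs $U_k+Z$ and $X'_k+Z$. One more transmitter, with input $X_0$ and no outputs, sends its own message to a receiver with output
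\[
Y_0=\sqrt L\,X_0+\sum_{k=1}^LV_k+Z .
\]
With average power constraints, every pair achieves $\frac12\log2$ while the last transmitter achieves $\frac12\log(1+L)$.

Let $1-\rho_\off(\infty)<\epsilon<1$. We show that $\epsilon\ge\eta/11$. Suppose instead that $11\epsilon<\eta$. By Fano's inequality, for every $L$ there is an offline code with
\begin{align}
I(U_k;U_k+Z),\ I(X'_k;X'_k+Z)&\ge(1-\epsilon)\tfrac n2\log2\quad\text{for all }k,\label{fano1}\\
I(X_0;Y_0)&\ge(1-\epsilon)\tfrac n2\log(1+L).\label{fano2}
\end{align}
The convex function $\psi(s)=\log2+(s-1)/2-\log(1+s)$ is nonnegative, and $\psi(s)\ge s/25$ for $s\ge2$. The first inequality in (\ref{fano1}) and $\psi\ge0$ give $\Ex\|U_k\|^2\ge(1-2\epsilon)n$. So Lemma~\ref{pair} holds for each pair with $\xi=2\epsilon$.

Put $Y^{(j)}=Z+\sum_{k\le j}(V_k-\Ex V_k)$. We bound from below the entropy gained when $j$ is doubled. Fix $j\le L/2$, and let $\cG=\{j+1,\dots,2j\}$ and $Y=Y^{(2j)}$. Define
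\[
M_b=\frac1j\sum_{k\in\cG}\Ex\big[X'_{k,b}X_{k,b}'^{\,T}\big].
\]
The second inequality in (\ref{fano1}), the Gaussian entropy bound in each window, and concavity give
\[
\sum_b\log\det(\Id+M_b)\ge(1-\epsilon)n\log2 .
\]
Since $\sum_b\tr M_b\le n$, it follows that $\sum_b\tr\psi(M_b)\le\epsilon n$. Let $\Pi_b$ project onto the eigenvectors of $M_b$ with eigenvalue at most $2$. Then $\sum_b\tr\big((\Id-\Pi_b)M_b\big)\le25\epsilon n$.

For $k\in\cG$, put $\theta_{k,b}=\langle\Pi_bX'_{k,b},Y_b\rangle$. The vector $u_{k,b}X'_{k,b}$ has mean zero and is independent of $Y-V_k$. Hence Lemma~\ref{pair} and the Cauchy--Schwarz inequality give
\begin{equation}\label{corr}
\Ex\langle u,\theta\rangle=\sum_{k\in\cG}\sum_b\Ex\big[u_{k,b}\langle\Pi_bX'_{k,b},V_{k,b}\rangle\big]
\ge\big(2\eta-3\epsilon-\sqrt{50}\,\epsilon\big)jn\ge\eta jn .
\end{equation}

Let $\omega_b$ be the Frobenius distance between $j^{-1}\sum_{k\in\cG}X'_{k,b}X_{k,b}'^{\,T}$ and $M_b$. The pairs are independent, and no node spends more than $B+\ell\bar E$ in a window. So $\Ex\omega_b^2=O(1/j)$ and $\Ex\|Y_b\|^4=O(j^2)$, with constants that depend only on $B$ and the arrival distribution. Also $\Ex\|Y\|^2\le(1+4\epsilon j)n$. Therefore
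\begin{equation}\label{size}
\Ex\|\theta\|^2\le j\sum_b\Ex\big[(2+\omega_b)\|Y_b\|^2\big]\le\big(8\epsilon j^2+O(j^{3/2})\big)n\le9\epsilon j^2n
\end{equation}
for $j\ge j_0$, where $j_0$ depends on neither $L$ nor the code.

The $u_{k,b}$ are independent, centered and bounded by $1$, so $\Ex e^{\langle u,v\rangle}\le e^{\|v\|^2/2}$ for every fixed $v$. As in \cite{RZ}, we apply the variational formula for relative entropy to the law of $u$ given $(Y,X'_\cG)$. For all $t>0$, it gives
\[
t\,\Ex\langle u,\theta\rangle\le I(u;Y,X'_\cG)+\tfrac{t^2}2\,\Ex\|\theta\|^2 .
\]
Since $u$ is independent of $X'_\cG$,
\[
I(u;Y,X'_\cG)\le I(u,X'_\cG;Y)\le I\Big(\sum_{k\in\cG}V_k;Y\Big)=h(Y^{(2j)})-h(Y^{(j)}).
\]
Optimizing $t$ and using (\ref{corr}) and (\ref{size}), we obtain
\[
h(Y^{(2j)})-h(Y^{(j)})\ge\frac{\eta^2n}{18\epsilon},\qquad j_0\le j\le L/2 .
\]

Sum this over powers of two. We have $I(X_0;Y_0)=h(Y_0)-h(Y^{(L)})$ and $h(Y_0)\le h(Z)+\frac n2\log(1+2L)$. So (\ref{fano2}) implies
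\[
\frac{1-\epsilon}2\log(1+L)\le\frac12\log(1+2L)-\big(J-\log_2j_0-1\big)\frac{\eta^2}{18\epsilon}.
\]
Dividing by $J$ and letting $J\to\infty$ gives $\epsilon\ge\eta/3$, a contradiction. Thus $1-\rho_\off(\infty)\ge\eta/11$, which completes the proof of Theorem~\ref{main}(b).

\subsection{Unrestricted Gain with Online Nodes}

Now fix $B<\infty$ and assume $p_0=\Pr(E=0)>0$. Consider $L$ online pairs, and define
\[
N_j=\frac1{\sqrt L}\sum_{k\ne j}V_k,\qquad
M=\frac1L\sum_{k=1}^L\Ex\big[U_kU_k^T+V_kV_k^T\big],\qquad
\varphi(x)=\frac{\log\det(\Id+xM)}{n\log x}.
\]
The $n\times n$ matrix $M$ is the average of $\Ex[XX^T]$ over the $2L$ nodes. We have $\tr M\le n$ and $\Cov(N_j)\preceq M$. For $x>1$, concavity gives $0\le\varphi(x)\le\log(1+x)/\log x$.

Roughly, $\varphi(x)$ is the fraction of dimensions in which the code uses power above $1/x$. The next lemma shows that the interference fills as many dimensions, when it is observed at an exponentially finer scale.

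\begin{lemma}\label{noise}
Let $x$ exceed a constant that depends only on $B$ and the arrival distribution. Suppose $x'\ge\exp(x^3)$, $L\ge x'^3$, and $\ell=\lceil x^2\rceil$ divides $n$. Then for every online code and every $j$,
\[
I\big(N_j;\sqrt{x'}N_j+Z\big)\ge\frac n2\Big(\varphi(x)-\frac3{\log x}\Big)\log x' .
\]
\end{lemma}

\begin{IEEEproof}
Put $\tau=1/x'$, $q=p_0^\ell$ and $R^2=B+\ell\bar E$. Let $\cF_b$ be generated by all messages and all arrivals before window $b$. The nodes are online, so $\cF_b$ determines all earlier inputs. By the chain rule,
\begin{equation}\label{chain}
I(N_j;N_j+\sqrt\tau Z)\ge\sum_b\big[h(N_{j,b}+\sqrt\tau Z_b\mid\cF_b)-h(\sqrt\tau Z_b)\big].
\end{equation}
Given $\cF_b$, the window inputs $X_b$ of the $2L$ nodes are independent and have norm at most $R$. Let $M_b$ be the $b$th diagonal block of $M$, and put
\[
\Lambda_b=\frac1{4L}\sum_{\text{nodes}}\Ex\Cov(X_b\mid\cF_b).
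\]

\emph{Step 1: empty windows force randomness.} Let $X_b^0$ be the input that a node would send if it harvested nothing in window $b$. It is determined by $\cF_b$, it satisfies $\|X_b^0\|^2\le B$, and it is sent with conditional probability at least $q$. Conditionally on $\cF_b$, for every $v$,
\[
\Var(v^TX_b)\ge q\,\big(v^TX_b^0-\Ex\,v^TX_b\big)^2 ,
\]
and consequently
\[
\Ex(v^TX_b)^2\le2(v^TX_b^0)^2+2\,\Ex\big(v^T(X_b-X_b^0)\big)^2\le2(v^TX_b^0)^2+\frac4q\Var(v^TX_b).
\]
Averaging gives $M_b\preceq2D_b+(8/q)\Lambda_b$ for a matrix $D_b\succeq0$ with $\tr D_b\le B$.

Let $r_b$ be the number of eigenvalues of $M_b$ above $1/x$. At most $4Bx$ eigenvalues of $2D_b$ exceed $1/(2x)$. By Weyl's inequality, at least $r_b-4Bx$ eigenvalues of $\Lambda_b$ exceed $q/(16x)$. Thus
\begin{equation}\label{count}
\log\det(\Id+x'\Lambda_b)\ge(r_b-4Bx)\log x'-\ell\log(16x/q).
\end{equation}
For an eigenvalue $s$ of $M_b$, we have $\log(1+xs)\le\log x+s$ always, and $\log(1+xs)\le\log2$ if $s\le1/x$. Fischer's determinant inequality therefore gives
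\begin{equation}\label{fischer}
n\,\varphi(x)\log x\le\sum_b\log\det(\Id+xM_b)\le\sum_br_b\log x+2n .
\end{equation}

\emph{Step 2: from covariance to entropy.} We use a characteristic function bound of Esseen's type \cite{Ess}. Condition on $\cF_b$, and let $\hat\Lambda=\Cov(N_{j,b}\mid\cF_b)$. Each independent summand $\xi=\pm X_b/(2\sqrt L)$ of $N_{j,b}$ differs from an independent copy $\xi'$ by at most $R/\sqrt L$ in norm. Recall that $\cos t\le1-t^2/4$ for $|t|\le1$. So, for $\|v\|\le\sqrt L/R$,
\[
\big|\Ex e^{\mathrm i v^T\xi}\big|^2=\Ex\cos\big(v^T(\xi-\xi')\big)\le\exp\big(-v^T\Cov(\xi)v/2\big).
\]
For larger $v$ we use only the Gaussian factor $e^{-\tau\|v\|^2/2}$. For all $v$, the characteristic function of $N_{j,b}+\sqrt\tau Z_b$ thus has modulus at most
\[
e^{-v^T(\hat\Lambda+\tau\Id)v/4}+e^{-\tau L/(4R^2)}e^{-\tau\|v\|^2/4}.
\]
By Fourier inversion, its density is at most
\[
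(\pi\tau)^{-\ell/2}\Big[\det(\Id+x'\hat\Lambda)^{-1/2}+e^{-x'^2/(4R^2)}\Big].
\]
Here $\tr\hat\Lambda\le R^2$, and $\ell$ and $R^2$ are $O(\log x')$. So for large $x$, the second term in the brackets is smaller than the first. Entropy is at least minus the logarithm of the supremum of the density. The $b$th term of (\ref{chain}) is therefore at least
\[
\tfrac12\Ex\log\det(\Id+x'\hat\Lambda)-\tfrac\ell2\log(2e)-\log2 .
\]

The matrix $\hat\Lambda$ is a sum of contributions from the pairs $k\ne j$. Each contribution depends only on the message and past arrivals of its own pair, so they are independent. Each has Frobenius norm at most $R^2/(2L)$. Hence $\Ex\|\hat\Lambda-\Lambda_b\|_F\le R^2/\sqrt L$. On positive semidefinite matrices, $\log\det(\Id+x'\,\cdot\,)$ is $x'\sqrt\ell$-Lipschitz in this norm, and $x'\sqrt\ell\,R^2/\sqrt L\le1$ for large $x$. So the $b$th term of (\ref{chain}) is at least $\frac12\log\det(\Id+x'\Lambda_b)-2\ell$.

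\emph{Step 3: summation.} With (\ref{count}) and (\ref{fischer}), this gives
\[
\frac2n\,I(N_j;N_j+\sqrt\tau Z)\ge\Big(\varphi(x)-\frac2{\log x}-\frac{4B}x\Big)\log x'-\log\frac{16x}q-4 .
\]
Since $\log(16x/q)=O(x^2)$ and $\log x'\ge x^3$, the lemma follows for large $x$.
\end{IEEEproof}

We now choose the network. Let $\kappa$ be a large integer, and put $\Gamma=e^{\kappa^2}$. Set $x_0=\Gamma$, and let $x_{i+1}$ be the least integer power of $\Gamma$ that is at least $\exp(x_i^3)$. Take $L=\lceil x_\kappa^3\rceil$ pairs. For each pair $j$ and each power $x$ of $\Gamma$ with $\Gamma^2\le x\le x_\kappa$, a separate receiver requests message $j$ and observes
\[
Y_{j,x}=\sqrt\Gamma\,U_j+\sqrt x\,N_j+Z .
\]
With average power constraints, all pairs simultaneously achieve $\frac12\log(1+\Gamma)\ge\kappa^2/2$.

Fix an online code, padded so that all the numbers $\lceil x_i^2\rceil$, $i<\kappa$, divide $n$. For a matrix $C\succ0$, define the entropy deficit
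\[
\delta_j(C)=\tfrac12\log\det\big(2\pi e(M+C)\big)-h(N_j+C^{1/2}Z).
\]
It is the sum of two terms. One is the relative entropy of $N_j+C^{1/2}Z$ from the Gaussian law with the same mean and covariance. The other is $\frac12\log[\det(M+C)/\det(\Cov N_j+C)]$. Both are nonnegative and nonincreasing in $C$. For the first term this is data processing, and for the second it follows from $\Cov N_j\preceq M$. Put $\delta(x)=L^{-1}\sum_j\delta_j(\Id/x)$, so that
\begin{equation}\label{deficit}
\delta(x)=\frac n2\,\varphi(x)\log x-\frac1L\sum_jI(N_j;\sqrt xN_j+Z).
\end{equation}

Each scale of receivers uses up part of this deficit.

\begin{lemma}\label{scale}
For $x\ge\Gamma^2$, we have $L^{-1}\sum_jI(U_j;Y_{j,x})\le2n+\delta(x)-\delta(x/\Gamma)$.
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue above $1/\Gamma$. Put $\tau=1/x$ and $C=\tau(\Id-\Pi+\Gamma\Pi)$, so that $\tau\Id\preceq C\preceq\Gamma\tau\Id$. The vectors $U_j$ and $N_j$ are independent, and adding independent noise increases entropy. Hence
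\begin{align*}
I(U_j;Y_{j,x})&\le h\big(\sqrt{\Gamma\tau}\,U_j+N_j+C^{1/2}Z\big)-h(N_j+\sqrt\tau Z)\\
&\le I\big(U_j;\sqrt{\Gamma\tau}\,U_j+C^{1/2}Z\big)+h(N_j+C^{1/2}Z)-h(N_j+\sqrt\tau Z).
\end{align*}
The last mutual information is at most $\frac{\Gamma\tau}2\Ex[U_j^TC^{-1}U_j]$. Its average over $j$ is at most
\[
\tfrac12\big[\Gamma\tr((\Id-\Pi)M)+\tr(\Pi M)\big]\le n .
\]
The remaining difference of entropies equals
\[
\frac12\log\frac{\det(M+C)}{\det(M+\tau\Id)}+\delta_j(\tau\Id)-\delta_j(C)
\le\frac n2\log(1+\Gamma^2\tau)+\delta_j(\tau\Id)-\delta_j(\Gamma\tau\Id).
\]
Since $\Gamma^2\tau\le1$, the lemma follows.
\end{IEEEproof}

In the rest of the proof, $o(1)$ refers to $\kappa\to\infty$ and is uniform over codes. The $\kappa$ differences $\varphi(x_{i+1})-\varphi(x_i)$ sum to at most $1+o(1)$. So for some $i<\kappa$, the difference is at most $(1+o(1))/\kappa$. Write $x_{i+1}=\Gamma^J$, and note that $J\ge\Gamma^3/\kappa^2\to\infty$. Lemma~\ref{noise}, (\ref{deficit}) and $\log x_i\ge\kappa^2$ give
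\[
\delta(\Gamma^J)\le\frac n2\Big(\frac{1+o(1)}\kappa+\frac3{\kappa^2}\Big)J\kappa^2=(1+o(1))\frac{nJ\kappa}2 .
\]
Sum Lemma~\ref{scale} over $x=\Gamma^2,\dots,\Gamma^J$. The deficits telescope, and $\delta(\Gamma)\ge0$. Hence for one of these values of $x$,
\[
\frac1{nL}\sum_jI(U_j;Y_{j,x})\le2+\frac{\delta(\Gamma^J)}{n(J-1)}\le(1+o(1))\frac\kappa2 .
\]
Message $j$ influences $Y_{j,x}$ only through $U_j$, and it is requested at every scale $x$. By Fano's inequality, the average rate of any point of $\cC_\on$ is at most $(1+o(1))\kappa/2$. The network therefore retains at most the fraction $(1+o(1))/\kappa$ of $\cC$.

It remains to bound the gain. There are at most $Lx_\kappa$ outputs. For inputs in $[-1,1]$, each noiseless output has magnitude at most $2\sqrt{Lx_\kappa}$. So $g(H)\le16x_\kappa^8\le\exp(x_\kappa^4)$. Also $x_{i+1}\le\exp(2x_i^3)$, which gives $x_{i+1}^4\le\exp(x_i^4)$. Thus
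\[
\log^* g(H)\le\kappa+1+\log^*(\Gamma^4)=(1+o(1))\kappa .
\]
Given a large $g$, take the largest $\kappa$ with $\kappa+1+\log^*(e^{4\kappa^2})<\log^* g$. Then $g(H)\le g$ and $\kappa=(1-o(1))\log^* g$. We conclude that $\rho_\on(g)\le(1+o(1))/\log^* g$. Together with (\ref{logstarlow}), this proves Theorem~\ref{main}(c).

\section{Conclusion}

We compared energy harvesting nodes with average-power nodes over all Gaussian networks with fixed gains, for bounded, nonconstant i.i.d.\ arrivals. A battery of size $B$ loses a worst-case fraction $\Theta(1/B^2)$ of the capacity region at bounded gain. At unrestricted gain, it loses $\Theta(1/B)$ when each node knows its arrivals in advance. With causal knowledge and arrivals that can be zero, the guaranteed fraction is asymptotic to $1/\log^* g$ for every finite positive battery. This decay is extremely slow, but it rules out any guarantee that is uniform over networks. We have not determined the constants in the first two laws. We also do not know whether the decay persists when transmitters neither share nor relay messages.

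\end{document}
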